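\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp V-cycle rates for DCT-III matrices]{Sharp V-cycle convergence rates for DCT-III matrices with polyharmonic symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the $d$-level DCT-III matrices generated by $\sum_i\sin^{2q}(x_i/2)$, and the Galerkin V-cycle with projector symbol $\prod_i\cos^{2r}(x_i/2)$ and one Richardson post-smoothing step, scaled by the maximum of the symbol. For $2r\ge q$ the two-grid iteration has energy norm exactly $1-2^{-q}/d$, and this is a lower bound for the V-cycle. If $d=1$ and $q/2<r\le q$, the V-cycle attains the bound for every size and every number of grids. For fixed $d\ge2$ it falls behind exponentially in $q$, whatever $r$ is: for the best $r$, the worst-case distance of its norm from $1$ has exact order $\gamma_d^q$, with an explicit $\gamma_d\le4/\pi^2$. For fixed $q\ge2$ and $r\ge q/2$, this distance is asymptotic to $\bigl(\ln d/((2r+1)d)\bigr)^q$ as $d\to\infty$.
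\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Multigrid methods for trigonometric matrix algebras are designed from the symbol of the matrix \cite{FS,CST}. Their V-cycle converges at a rate independent of the size, provided that the projector vanishes to a sufficiently high order. This was proved in \cite{ADS,AD} for the circulant, Hartley and $\tau$ algebras, and by Tablino Possio \cite{TP} for the DCT-III algebra. Other projectors and block symbols are treated in \cite{CDRT,BDFF}.

The experiments in \cite{TP} show more than the theory explains. Up to scaling, and with tensor product projectors when $d>1$, the test problems with a zero at the origin have matrix and projector symbols
\begin{equation}\label{eq:model}
f_0(x)=\sum_{i=1}^d\sin^{2q}\frac{x_i}2,\qquad p(x)=\prod_{i=1}^d\cos^{2r}\frac{x_i}2 ,
\end{equation}
with integers $q\ge1$ and $r\ge0$. The V-cycle theory asks for $r\ge q$. Yet the V-cycle (MGM) takes the same number of iterations as the two-grid method (TGM), or nearly so, also for smaller $r$ and also for $d=2$. Here we determine how far this agreement goes. We use the smoother of \cite[Theorem 4.7]{TP}, namely one Richardson post-smoothing step with parameter $1/\|f_s\|_\infty$, where $f_s$ is the symbol on the grid $s$.

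\begin{defn}
The \emph{gap} $\delta=\delta(q,r,d)$ is the infimum of $1-\|MGM_0\|_{A_0}$ over all sizes and all numbers of grids, where $MGM_0$ is the iteration matrix and $\|\cdot\|_{A_0}$ is the energy norm.
\end{defn}

For $d=1$ and $r=q$, the estimate in \cite[\S4]{TP} guarantees a gap of at most $8^{-q}$, because the quantity $\mu_\infty(\psi_1)$ appearing there equals $2^q$. The benchmark is the TGM, for which the corresponding gap is exactly $2^{-q}/d$ when $2r\ge q$ (Proposition \ref{prop:tgm}). Our results are as follows.
\begin{itemize}
\item If $d=1$ and $q/2<r\le q$, the V-cycle has norm exactly $1-2^{-q}$, and no projector symbol gives less. For $r=q/2$ it is strictly slower, and $2^q\delta\to8/\pi^2$ as $q\to\infty$ (Theorems \ref{thm:exact} and \ref{thm:border}).
\item For fixed $d\ge2$, $\sup_r\delta(q,r,d)$ lies between two constant multiples of $\gamma_d^q$, where $\gamma_2=4/\pi^2$ and $\gamma_d<1-4^{-1/d}\le1/2$. So no choice of $r$ keeps the V-cycle within a subexponential factor of the TGM as $q$ grows (Theorem \ref{thm:order}).
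\item For fixed $q\ge2$ and $r\ge q/2$, $\delta\sim\bigl(\ln d/((2r+1)d)\bigr)^q$ as $d\to\infty$. In this regime a projector of higher order makes the V-cycle slower (Theorem \ref{thm:dim}).
\end{itemize}

The proofs in \cite{ADS,AD,TP} rest on the inequality of McCormick \cite{M} and Ruge and St\"uben \cite{RS}, as does the more recent bound in \cite{L}. The closest quantitative work is by Napov and Notay. They showed that McCormick's bound is the best of the classical bounds involving two consecutive grids \cite{NN1}, characterized when it is uniform \cite{NN2}, and enclosed the two-grid and V-cycle rates in a common interval \cite{NN3}. For $r<q$ the underlying approximation property fails, and these V-cycle bounds are not uniform in the size. The subspace correction theory \cite{O,XZ} does not need that property, but the uniform bounds usually drawn from it leave the dependence on $q$ and $d$ unspecified. Our main tool is McCormick's induction with a weight that depends on the frequency. Fourier estimates carried across several grids go back at least to Decker and Ta'asan \cite{DT}, for the Laplacian.

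In \S\ref{sec:method} we fix the method and describe its symbols. In \S\ref{sec:bounds} we derive general bounds for the gap and treat the TGM. The unilevel case is analyzed in \S\ref{sec:uni} and the multilevel case in \S\ref{sec:multi}. In \S\ref{sec:concl} we compare the results with the experiments in \cite{TP}.

\section{Two-grid and multigrid methods for DCT-III matrices}\label{sec:method}

For $x\in[0,\pi]^d$ we write
\[
u_i=\cos^2\frac{x_i}2,\quad v_i=\sin^2\frac{x_i}2,\quad U(x)=\prod_iu_i,\qquad N=2r+1,\quad a=N-q,
\]
and $\sinc t=(\sin t)/t$. Symbols are even and $2\pi$-periodic in each variable, and $2x$ is folded back into $[0,\pi]^d$ accordingly. For $I\subset\{1,\dots,d\}$, the point $x^I$ has $\pi-x_i$ in place of $x_i$ for $i\in I$. The points $x^I$ with $I\ne\emptyset$ are the \emph{mirror points} of $x$.

Let $L\ge1$, let $m$ be a multiple of $2^L$, and put $m_s=m/2^s$ and $\mathcal G_s=\{j\pi/m_s:0\le j<m_s\}^d$. For $x\in\mathcal G_s$, let $e_x$ be the unit vector with entries proportional to $\prod_i\cos((k_i-\frac12)x_i)$, $1\le k_i\le m_s$. These vectors form an orthonormal basis, and the DCT-III matrix $C_s(f)$ is defined by $C_s(f)e_x=f(x)e_x$.

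The matrix $A_0$ is $C_0(f_0)$ plus a positive multiple of $e_0e_0^T$ (the Strang correction). The projector is $P_s=T_sC_s(p)$, where the cutting operator $T_s$ acts in each direction as $(\xi_k)\mapsto((\xi_{2k-1}+\xi_{2k})/\sqrt2)$. As in \cite{CST,TP}, the addition formula for the cosine gives
\begin{equation}\label{eq:P}
P_se_x=\begin{cases}0&\text{if some }x_i=\pi/2,\\ \pm U(x)^{N/2}e_{2x}&\text{otherwise.}\end{cases}
\end{equation}
Hence $A_{s+1}=P_sA_sP_s^T$ is $C_{s+1}(f_{s+1})$ plus a positive multiple of $e_0e_0^T$, where
\begin{equation}\label{eq:rec}
f_{s+1}(2x)=\sum_IU(x^I)^Nf_s(x^I).
\end{equation}
Each $f_s$ is a trigonometric polynomial, positive except at the origin. With $V_s=I-A_s/\|f_s\|_\infty$, the V-cycle is given by $MGM_L=0$ and
\[
MGM_s=V_s\bigl[I-P_s^T(I-MGM_{s+1})A_{s+1}^{-1}P_sA_s\bigr].
\]
The TGM is the case $L=1$. The mode $e_0$ is decoupled from the others and is annihilated by $MGM_s$, so we discard it on every grid.

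We shall use the functions
\[
\lambda_s=\frac{f_s}{\|f_s\|_\infty},\qquad \theta_s(x)=\frac{U(x)^Nf_s(x)}{f_{s+1}(2x)},\qquad\text{so that }\sum_I\theta_s(x^I)=1 .
\]
The matrix $W_s=A_s^{1/2}P_s^TA_{s+1}^{-1/2}$ is an isometry. In the two cases of \eqref{eq:P}, $W_s^Te_x$ equals $0$ and $\pm\theta_s(x)^{1/2}e_{2x}$, respectively. The matrices $E_s=A_s^{1/2}MGM_sA_s^{-1/2}$ satisfy $\|E_0\|_2=\|MGM_0\|_{A_0}$ and
\begin{equation}\label{eq:E}
E_s=V_s(I-W_sW_s^T+W_sE_{s+1}W_s^T).
\end{equation}
If $V_s$ is also used as a pre-smoother, the iteration matrix is similar to $E_0E_0^T$. Our results therefore also describe the spectral radius of the symmetric V-cycle.

The effect of the smoother of grid $j$ on the fine frequency $x$ is measured by
\begin{equation}\label{eq:g}
g_j(x)=\frac{f_0(x)}{\|f_j\|_\infty}\prod_{k<j}U(2^kx)^N=\lambda_j(2^jx)\prod_{k<j}\theta_k(2^kx),
\end{equation}
where the second expression applies if $2^jx\ne0$.

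To solve \eqref{eq:rec}, define $\Psi_{0,k}=1$ and
\begin{equation}\label{eq:Psi}
\Psi_{s+1,k}(4uv)=u^k\Psi_{s,k}(v)+v^k\Psi_{s,k}(u),\qquad u=1-v .
\end{equation}
By induction,
\begin{equation}\label{eq:closed}
4^{qs}f_s(x)=\sum_iv_i^q\,\Psi_{s,a}(v_i)\prod_{l\ne i}\Psi_{s,N}(v_l),\qquad \Psi_{s,k}=\sum_{j=1}^{2^s}w_j^k ,
\end{equation}
where the functions $w_j=w_j(v)$ do not depend on $k$, are positive on $(0,1]$ and have sum $1$. (If $a\le0$, the values at $v_i=0$ are understood as limits.) Again by induction, with $\zeta=4^{-s}$,
\begin{equation}\label{eq:23}
\Psi_{s,2}=1-\tfrac23(1-\zeta)v,\qquad \Psi_{s,3}=1-(1-\zeta)v+\tfrac2{15}(1-\zeta)(1-4\zeta)v^2 .
\end{equation}

\begin{lem}\label{lem:norm}
Let $a\ge1$ and $M=\max_{0<y\le\pi/2}y^{2q}\sinc^{2N}y$. Then $M\le4^{qj}\|f_j\|_\infty\le d$ for $j\ge0$, and $4^{qj}\|f_j\|_\infty\le2$ for $j\ge1$. Moreover,
\begin{equation}\label{eq:glow}
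g_j(x)\ge d^{-1}y^{2q}\sinc^{2Nd}y\qquad\text{if }0<y=2^{j-1}\max_ix_i\le\pi/2 .
\end{equation}
\end{lem}
\begin{proof}
Since $\Psi_{j,k}\le1$ for $k\ge1$, \eqref{eq:closed} gives the bound $d$. For $j\ge1$ we have $\Psi_{j,N}\le\Psi_{j,2}\le1-v/2$. Also $\sum_i(v_i/2)\prod_{l\ne i}(1-v_l/2)\le1$, this being the probability that exactly one of $d$ independent events occurs. This gives the bound $2$.

Next, let
\[
K=\prod_{k<j}\cos^2(2^{k-j}y)=\frac{\sin^2y}{4^j\sin^2(2^{-j}y)}\ge\sinc^2y .
\]
If $x$ has $d'$ nonzero coordinates and $y$ is as in \eqref{eq:glow}, then
\[
4^{qj}f_0(x)\prod_{k<j}U(2^kx)^N\ge K^{Nd'-q}\sin^{2q}y\ge y^{2q}\sinc^{2Nd'}y .
\]
This proves \eqref{eq:glow}. By \eqref{eq:rec} the left-hand side is at most $4^{qj}\|f_j\|_\infty$, so the case $d'=1$ gives the bound $M$.
\end{proof}

\section{Bounds for the convergence rate}\label{sec:bounds}

We begin with the estimate that limits the speed of the V-cycle.

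\begin{lem}\label{lem:diag}
Let $x\in\mathcal G_0$, and suppose that $2^nx$ has a coordinate equal to $\pi/2$ for some $n<L$. Then $1-\|MGM_0\|_{A_0}\le\sum_{j\le n}g_j(x)$. If $a\ge1$, then
\begin{equation}\label{eq:upper}
\delta\le\sum_{j\ge0}g_j(x)\qquad\text{for every }x\in[0,\pi]^d\setminus\{0\}.
\end{equation}
\end{lem}
\begin{proof}
We may take $n$ minimal. Let $1-b_s$ be the diagonal entry of $E_s$ at the frequency $2^sx$. By \eqref{eq:E}, with all symbols evaluated at that frequency,
\[
b_n=\lambda_n,\qquad b_s=\lambda_s+(1-\lambda_s)\theta_sb_{s+1}\le\lambda_s+\theta_sb_{s+1}\quad(s<n).
\]
The first claim follows from \eqref{eq:g} and $\|E_0\|_2\ge1-b_0$. It applies, for suitable $m$ and $L$, to every nonzero $x\in[0,\pi)^d$ whose coordinates are dyadic multiples of $\pi$. Finally, $\prod_{k<j}U(2^kx)\le(4^j\max_iv_i)^{-1}$. By Lemma \ref{lem:norm} and $N>q$, the series in \eqref{eq:upper} converges locally uniformly away from $0$, so the inequality extends by continuity.
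\end{proof}

\begin{rem}\label{rem:nu}
Suppose that each grid performs at most $\nu$ Richardson steps, before or after the correction, with arbitrary parameters in $[0,2/\|f_s\|_\infty]$. Then $1-\lambda_s$ is replaced in this proof by a number $\sigma\in[-1,1]$ with $1-\sigma\le2\nu\lambda_s$. Thus Lemma \ref{lem:diag}, and every upper bound for $\delta$ deduced from it, remains true with an extra factor $2\nu$.
\end{rem}

For constant weights, the next lemma is the Fourier form of the bound in \cite{M,RS}. We put $\phi(\lambda)=\lambda(2-\lambda)$.

\begin{lem}\label{lem:weight}
Let $c_0,\dots,c_L$ be positive functions on $[0,\pi]^d\setminus\{0\}$, and let
\[
D_s=\phi(\lambda_s)-(1-\lambda_s)^2/c_s .
\]
Assume, for every $s<L$, that $D_s\ge0$ outside $[0,\pi/2)^d$. Assume also that, whenever $D_s(x)<0$, $D_s$ is positive at the mirror points of $x$ and
\begin{equation}\label{eq:crit}
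-\sum_I\frac{\theta_s(x^I)}{D_s(x^I)}\ge c_{s+1}(2x).
\end{equation}
Then $1-\|MGM_0\|_{A_0}^2\ge1/(1+\sup c_0)$.
\end{lem}
\begin{proof}
Let $H_s=C_s(1/c_s)$. We claim that
\begin{equation}\label{eq:lyap}
V_s(I+H_s)V_s\le I+W_sH_{s+1}W_s^T .
\end{equation}
The difference of the two sides is $C_s(D_s)+W_sH_{s+1}W_s^T$, which is block diagonal in the basis $(e_x)$. A frequency with a coordinate $\pi/2$ gives the scalar block $D_s\ge0$. Each other block belongs to some $x\in[0,\pi/2)^d$ and its mirror points. (Mirror points with a coordinate $\pi$ are not in $\mathcal G_s$, but they have $\theta_s=0$.) The block is $\diag(D_s(x^I))+zz^T/c_{s+1}(2x)$ with $z_I^2=\theta_s(x^I)$. If $D_s(x)\ge0$, it is positive semidefinite. Otherwise all its eigenvalues except possibly one are positive, and its determinant
\[
\Bigl(1+\frac1{c_{s+1}(2x)}\sum_I\frac{\theta_s(x^I)}{D_s(x^I)}\Bigr)\prod_ID_s(x^I)
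\]
is nonnegative by \eqref{eq:crit}. This proves \eqref{eq:lyap}.

Now \eqref{eq:E} and \eqref{eq:lyap} give, for every vector $\xi$,
\[
\|E_s\xi\|_{I+H_s}^2\le\|(I-W_sW_s^T)\xi\|_2^2+\|E_{s+1}W_s^T\xi\|_{I+H_{s+1}}^2 .
\]
Starting from $E_L=0$, we obtain $\|E_s\xi\|_{I+H_s}\le\|\xi\|_2$ for all $s$. The case $s=0$ implies the claim.
\end{proof}

A particular choice of weights gives a converse to \eqref{eq:upper}. Let
\[
R(x)=\prod_i\bigl(1+(v_i/u_i)^N\bigr)-1 .
\]

\begin{lem}\label{lem:stop}
Let $0<\eta\le1$ and $\Gamma_s\subset[0,\pi/2)^d$ for $s\ge0$. For $x\ne0$, let $n=n(x)$ be the least index with $2^nx\notin\Gamma_n$. Then
\begin{equation}\label{eq:stop}
\frac1\delta\le2+\sup_{x\ne0}\Bigl[\frac{1+\eta}{g_n(x)}+\frac4\eta\sum_{j<n}\frac{R(2^jx)}{g_j(x)}\Bigr].
\end{equation}
\end{lem}
\begin{proof}
Define
\[
c_s(x)=\frac{1+\eta}{2\lambda_s(x)}\quad(x\notin\Gamma_s),\qquad
c_s(x)=\frac{c_{s+1}(2x)}{\theta_s(x)}+\frac{2R(x)}{\eta\lambda_s(x)}\quad(x\in\Gamma_s).
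\]
The recursion terminates for each $x\ne0$, and $2c_0(x)$ is the bracket in \eqref{eq:stop}. Outside $\Gamma_s$ we have $D_s\ge\frac\eta{1+\eta}\phi(\lambda_s)\ge\eta\lambda_s/2$. If $D_s(x)<0$, then $x\in\Gamma_s$ and $-1/D_s(x)\ge c_s(x)$. Since
\[
\sum_{I\ne\emptyset}\frac{\theta_s(x^I)}{\lambda_s(x^I)}=\frac{\theta_s(x)R(x)}{\lambda_s(x)},
\]
condition \eqref{eq:crit} holds. Apply Lemma \ref{lem:weight} and $1-\|E_0\|_2\ge(1-\|E_0\|_2^2)/2$.
\end{proof}

We first locate the threshold for uniform convergence. It is the one suggested by multilevel norm equivalences for splines \cite{O}.

\begin{prop}\label{prop:thr}
We have $\delta(q,r,d)>0$ if and only if $2r\ge q$.
\end{prop}
\begin{proof}
Let $a\ge1$, and take $\Gamma_s=[0,\pi/2)^d$ and $\eta=1$. For $j\le n$ put $y_j=2^{j-1}\max_ix_i$, so that $\pi/4\le y_n\le\pi/2$. By \eqref{eq:glow}, $g_j\ge y_j^{2q}/C$, while $R(2^jx)\le Cy_j^{2N}$ for $j<n$, with $C=C(q,r,d)$. Hence the bracket in \eqref{eq:stop} is bounded.

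If $a\le0$, then \eqref{eq:closed} gives $4^{qj}\|f_j\|_\infty\ge\Psi_{j,a}(1)\ge2^j$. Lemma \ref{lem:diag} with $x=(\pi/2^{n+1},0,\dots,0)$ yields $\delta\le\sum_{j\le n}4^{j-n}2^{-j}\le2^{1-n}$ for every $n$.
\end{proof}

\begin{prop}\label{prop:tgm}
The number $1-2^{-q}/d$ is an eigenvalue of $MGM_0$, even if $p$ is replaced by other symbols giving full-rank projectors. If $2r\ge q$ and $L=1$, then $\|MGM_0\|_{A_0}=1-2^{-q}/d$ for the symbol $p$ in \eqref{eq:model}.
\end{prop}
\begin{proof}
Put $\lambda^*=2^{-q}/d$. For $x=(\pi/2,0,\dots,0)$ we have $T_0e_x=0$, so that $MGM_0e_x=(1-\lambda^*)e_x$.

For the upper bound take $c_0=1/\phi(\lambda^*)-1$. Then $D_0$ is a positive constant times $(\lambda_0-\lambda^*)(2-\lambda^*-\lambda_0)$, which is nonnegative outside $[0,\pi/2)^d$ and positive outside $[0,\pi/2]^d$. Let $D_0(x)<0$. Put $y_i=(2v_i)^q$, $Y=\sum_iy_i\in(0,1)$ and $Y_I=2^qf_0(x^I)$. The modulus of the term $I\neq\emptyset$ in \eqref{eq:crit}, divided by that of the term $\emptyset$, is
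\[
\kappa_I=\frac{1-Y}Y\cdot\frac{Y_I}{Y_I-1}\cdot\frac{2-\lambda^*-\lambda_0(x)}{2-\lambda^*-\lambda_0(x^I)}\,\prod_{i\in I}\Bigl(\frac{v_i}{u_i}\Bigr)^N .
\]
Only sets $I$ on which $v_i>0$ contribute. The third factor has denominator at least $1/2$, and $u_i^q-v_i^q\le u_i-v_i$. So this factor is at most $1+2\sum_{i\in I}(u_i-v_i)<\prod_{i\in I}u_i/v_i$. For $i\in I$ we have $Y_I\ge(2u_i)^q\ge2-y_i$, whence
\[
\Bigl(\frac{v_i}{u_i}\Bigr)^q\le\Bigl(\frac{v_i}{u_i}\Bigr)^q\frac{Y_I}{Y_I-1}\le\frac{y_i}{(2u_i)^q-1}\le\frac{y_i}{1-y_i}.
\]
As $N\ge q+1$, we conclude that
\[
\sum_{I\ne\emptyset}\kappa_I<\frac{1-Y}Y\Bigl(\prod_i\frac1{1-y_i}-1\Bigr)\le1 .
\]
The left-hand side of \eqref{eq:crit} is therefore positive. We take it as $c_1(2x)$, put $c_1=1$ elsewhere, and apply Lemma \ref{lem:weight}.
\end{proof}

\section{Exact V-cycle rate in the unilevel case}\label{sec:uni}

In this section $d=1$, and we regard symbols as functions of $v\in[0,1]$, with $u=1-v$. We put $\ell=\frac43(\frac23)^q$, which is the value at $v=2/3$ of the increasing function $v^q(2-v)$. The first step of the next proof is a Hermite--Biehler argument, familiar from the theory of Euler--Frobenius polynomials.

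\begin{lem}\label{lem:symbols}
Let $2\le a\le q+1$ and $s\ge1$. Then $\Psi_{s,a}$ is nonincreasing on $[0,1]$, and
\[
\lambda_s(v)\ge\min\{v^q(2-v),\ell\}.
\]
\end{lem}
\begin{proof}
We first show that $\Psi_{s,a}=\prod_{i=1}^{a-1}(1-\alpha_iv)$ with $0\le\alpha_i<1$. This is true for $s=0$. If it holds for $s$, then $Z(\eps)=u^a\Psi_{s,a}(v)$, with $v=(1-\eps)/2$, has degree at most $2a-1$ and only negative zeros. Hence $|Z(\eps)|>|Z(-\eps)|$ for $\operatorname{Re}\eps>0$. So the zeros of $\Psi_{s+1,a}(1-\eps^2)=Z(\eps)+Z(-\eps)$ are purely imaginary and nonzero. Thus $\Psi_{s+1,a}$ has degree at most $a-1$ and all its zeros lie in $(1,\infty)$. Also $\Psi_{s+1,a}(0)=1$, which completes the induction.

Differentiating \eqref{eq:Psi} at $v=0$ shows that $\Sigma_s=\sum_i\alpha_i$ satisfies $\Sigma_{s+1}=(a+\Sigma_s)/4$. So $\Sigma_s\ge a/4$ for $s\ge1$, and by Jensen's inequality
\[
-\frac{\Psi_{s,a}'}{\Psi_{s,a}}=\sum_i\frac{\alpha_i}{1-\alpha_iv}\ge\frac1{4/a-v/(a-1)}\ge\frac1{2-v}.
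\]
The last inequality needs checking only at $v=0$ and $v=1$. It follows that $\Psi_{s,a}/(2-v)$ is nonincreasing. Let $\hat v$ maximize the log-concave function $v^q\Psi_{s,a}$ on $[0,1]$. For $v\le\hat v$ we get $\lambda_s(v)\ge v^q(2-v)/(\hat v^q(2-\hat v))\ge v^q(2-v)$. For $v\ge\hat v$ we have $\lambda_s(v)\ge\lambda_s(1)$.

It remains to prove $\lambda_s(1)\ge\ell$. By \eqref{eq:Psi}, $w_j(4uv)\le\max\{u,v\}$, so $vw_j(v)\le\max_u4u^2(1-u)=16/27$. By \eqref{eq:23}, $\Psi_{s,2}=1-\alpha v$ with $\frac12\le\alpha\le\frac23$, so $v\Psi_{s,2}\le1/(4\alpha)\le\frac98\Psi_{s,2}(1)$. Therefore
\[
v^q\Psi_{s,a}\le v\sum_jw_j^2(vw_j)^{a-2}\le\tfrac98\bigl(\tfrac{16}{27}\bigr)^{a-2}\Psi_{s,2}(1).
\]
The sequence $k\mapsto\Psi_{s,k}(1)$ is log-convex by \eqref{eq:closed}, and
\[
\frac{\Psi_{s,3}(1)}{\Psi_{s,2}(1)}=\frac{2+5\zeta+8\zeta^2}{5+10\zeta}\ge\frac25 .
\]
Hence $\Psi_{s,a}(1)\ge(\frac25)^{a-2}\Psi_{s,2}(1)$, and $\lambda_s(1)\ge\frac89(\frac{27}{40})^{a-2}\ge\frac89(\frac23)^{q-1}=\ell$.
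\end{proof}

Write $\phi^*=\phi(2^{-q})$ and $\tau_s=(1+c_s)\phi(\lambda_s)$, so that $D_s=(\tau_s-1)/c_s$. For $v<1/2$ put $\eps=u-v$, $\theta=\theta_s(v)$ and $\theta'=1-\theta$. Lemma \ref{lem:weight} requires that $\tau_s\ge1$ on $[\frac12,1]$ and that, whenever $\tau_s(v)<1$,
\begin{equation}\label{eq:crit1}
\tau_s(u)>1,\qquad\frac{\theta\,c_s(v)}{1-\tau_s(v)}-\frac{\theta'c_s(u)}{\tau_s(u)-1}\ge c_{s+1}(4uv).
\end{equation}

\begin{thm}\label{thm:exact}
Let $d=1$ and $q/2<r\le q$. For all $m$ and $L$, the energy norm and the spectral radius of $MGM_0$ both equal $1-2^{-q}$.
\end{thm}
\begin{proof}
Here $2\le a\le q+1$. By Proposition \ref{prop:tgm}, it suffices to satisfy Lemma \ref{lem:weight} with $c_0=c^*:=1/\phi^*-1$. Then $\tau_0=\phi(v^q)/\phi^*$. For $v<1/2$, the monotonicity of $\Psi_{s,a}$ gives $\theta_s(v)\ge\theta_0(v)=u^a/(u^a+v^a)$, and we have
\begin{equation}\label{eq:facts}
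\theta-\theta'\ge\frac{2\eps}{1+\eps^2},\qquad\tau_0(v)\ge(2v)^q=(1-\eps)^q .
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
\tau_0(v)+\tau_0(u)\ge2\qquad\text{if }q\ge2 .
\end{equation}
Indeed, equality holds at $u=1/2$, and the derivative of $\phi(u^q)+\phi(v^q)$ with respect to $u$ is $2quv\sum_{k<q}(u^{q-2+k}-v^{q-2+k})\ge0$.

\emph{The case $q\ge3$.} Let $c_s=c^*h_s$, where $h_0=1$ and, for $s\ge1$,
\[
h_s(v)=h(v)=\begin{cases}1-\frac38v^2,&v\le2/3,\\ 2/q,&v>2/3.\end{cases}
\]
Each $h_s$ is nonincreasing. We claim that, for $s\ge1$,
\begin{equation}\label{eq:tau}
\tau_s\ge\tfrac54\tau_0\ \text{ on }(0,\tfrac12],\qquad\tau_s\ge\tau_0\ \text{ on }(0,\tfrac23],\qquad\tau_s\ge2\ \text{ on }(\tfrac23,1].
\end{equation}
For $v\le2/3$ we have $uv^q\le8/81$ and $v^q\le8/27$. Lemma \ref{lem:symbols} then gives
\[
\frac{\tau_s}{\tau_0}\ge h(v)(1+u)\Bigl(1-\frac{uv^q}{2-v^q}\Bigr)\ge\frac{65}{69}\,h(v)(1+u).
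\]
The product $h(v)(1+u)$ is at least $87/64$ for $v\le1/2$ and at least $10/9$ for $v\le2/3$. This proves the first two claims. For $v>2/3$ we use $c^*\ge2^{q-1}-\frac34$ and obtain $\tau_s\ge(2^q+q-\frac32)\phi(\ell)/q$. This equals $\frac{19}6\cdot\frac{4160}{6561}>2$ for $q=3$ and exceeds $2.1$ for $q=4$. For $q\ge5$ it exceeds $(\frac43)^{q+1}(2-\ell)/q$, which increases with $q$ and is larger than $2.04$ at $q=5$. So \eqref{eq:tau} holds.

It follows that $\tau_s\ge1$ on $[\frac12,1]$ and $\tau_s(v)+\tau_s(u)\ge2$, for all $s\ge0$. Suppose that $B=1-\tau_s(v)>0$. Then $\tau_s(u)-1\ge B$. By \eqref{eq:facts} and $4uv=1-\eps^2$, condition \eqref{eq:crit1} follows from
\begin{equation}\label{eq:goal}
h_s(v)\,\frac{2\eps}{1+\eps^2}\ge B\,h(1-\eps^2).
\end{equation}
If $\eps^2\ge1/3$, then $2\eps/(1+\eps^2)=1-4v^2/(1+\eps^2)\ge1-3v^2$ and $3v\le4uv\le2/3$. The left-hand side of \eqref{eq:goal} is then at least $1-\frac{27}8v^2$, and the right-hand side is at most this number.

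If $\eps^2<1/3$, put $y=q\eps$. Then \eqref{eq:goal} reads $B\le h_s(v)y/(1+\eps^2)$. For $s=0$, since $q\ge3$,
\[
B\le\eps\sum_{k<q}(1-\eps)^k\le y\Bigl(1-\eps+\frac{\eps^2}3\Bigr)\le y(1-\eps^2)\le\frac y{1+\eps^2}.
\]
For $s\ge1$ we have $h(v)/(1+\eps^2)\ge\frac{29}{32}\cdot\frac34>\frac23$, so it suffices to prove $B\le\frac23y$. We may assume $y<3/2$. With $z=1-y/3$ we have $(1-\eps)^q\ge z^3$, and $\frac54z^3+\frac12+\frac12\ge2z$ by the inequality of arithmetic and geometric means. Hence $B\le1-\frac54z^3\le2-2z=\frac23y$.

\emph{The case $q\le2$.} Now $r=q$ and $a=q+1$. We take $c_s=c^*$ for all $s$, so that the second condition in \eqref{eq:crit1} becomes
\begin{equation}\label{eq:const}
\frac\theta{1-\tau_s(v)}-\frac{\theta'}{\tau_s(u)-1}\ge1,\quad\text{or equivalently}\quad\frac{\theta'}{\tau_s(v)}+\frac\theta{\tau_s(u)}\le1 .
\end{equation}
Lemma \ref{lem:symbols} gives $\lambda_s\ge\min\{\lambda_0,\ell\}$, and $\ell>2^{-q}$. So $\tau_s\ge1$ on $[\frac12,1]$, with strict inequality on $(\frac12,1]$.

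Let $s=0$. For $q=2$, the first form of \eqref{eq:const} follows from \eqref{eq:facts}, \eqref{eq:sum} and $2\eps-\eps^2\le2\eps/(1+\eps^2)$. For $q=1$ its left-hand side equals
\[
\frac{3(3-\eps^2)}{(1+\eps^2)(4-\eps^2)}=1+\frac{(1-\eps^2)(5-\eps^2)}{(1+\eps^2)(4-\eps^2)}\ge1 .
\]
Let $s\ge1$. If $u^q\le\ell$, then $\theta$, $\tau_s(v)$ and $\tau_s(u)$ are at least their values for $s=0$, and the first form follows by monotonicity. If $u^q>\ell$, we use $\theta'\le2^qv^{q+1}\le v\tau_s(v)$. The left-hand side of the second form is then at most $1-\ell^{1/q}+\phi^*/\phi(\ell)$. This is less than $0.88$ for $q=1$ and less than $0.76$ for $q=2$.
\end{proof}

The condition $r>q/2$ cannot be relaxed. By Proposition \ref{prop:thr}, only the case $r=q/2$ remains to be examined.

\begin{thm}\label{thm:border}
Let $d=1$, let $q$ be even and let $r=q/2$. Then $\|MGM_0\|_{A_0}>1-2^{-q}$ whenever $L\ge2$. Moreover, $2^q\delta(q,q/2,1)\to8/\pi^2$ as $q\to\infty$.
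\end{thm}
\begin{proof}
Here $a=1$, so $\lambda_s=v^q$ and $\theta_s=u$ for all $s$. Lemma \ref{lem:diag} with $x=\pi/2^{n+1}$ and $1\le n<L$ gives
\[
1-\|MGM_0\|_{A_0}\le2^{-q}\prod_{k=3}^{n+2}\cos^2\frac\pi{2^k}+\sum_{k=3}^{n+2}\sin^{2q}\frac\pi{2^k}.
\]
For $n=1$ this is less than $2^{-q}$, because $(2\sin^2\frac\pi8)^{q-1}<\frac12$. As $n\to\infty$ the product tends to $\sinc^2\frac\pi4=8/\pi^2$. The sum is $O(\sin^{2q}\frac\pi8)=o(2^{-q})$. Hence $\limsup2^q\delta\le8/\pi^2$.

Conversely, fix $\kappa>1$ and use on every grid the decreasing weight
\[
c(x)=\frac\kappa{\phi^*}\Bigl(\frac{\pi^2}8\sinc^2\frac x2\Bigr)^\kappa ,
\]
which satisfies $c(2x)=u^\kappa c(x)$ for $x\le\pi/2$. For $v\le1/2$ write $\tau=\tau_s(v)$ and $\tau'=\tau_s(u)$. It suffices to show that $\tau'>1$ and that
\begin{equation}\label{eq:b}
\frac u{1-\tau}-\frac v{\tau'-1}\ge u^\kappa\qquad\text{if }\tau<1 .
\end{equation}
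Choose $b=b(\kappa)>0$ with $u-bv\ge u^\kappa$ for $v\le1/2$. Since $\tau'\ge2^{-\kappa-1}(1+\eps)^q$, there is $y_0=y_0(\kappa)$ such that $\tau'\ge1+1/b$ for $q\eps\ge y_0$. This gives \eqref{eq:b} in that range.

For $0\le q\eps\le y_0$ we have $\tau=\kappa e^{-q\eps}+o(1)$ and $\tau'=\kappa e^{q\eps}+o(1)$, uniformly as $q\to\infty$. So $\tau'>1$ and $\tau\tau'>1$ for large $q$. If $\tau<1$, then $1/(\tau'-1)\le\tau/(1-\tau)$, and the left-hand side of \eqref{eq:b} is at least $(u-v\tau)/(1-\tau)\ge u$.

Lemma \ref{lem:weight} and $\phi^*\sim2^{1-q}$ now give $\liminf2^q\delta\ge\kappa^{-1}(8/\pi^2)^\kappa$. Let $\kappa\to1$.
\end{proof}

\section{V-cycle rate in the multilevel case}\label{sec:multi}

For $d\ge2$ the projector damps a frequency on the diagonal in all $d$ directions. The Richardson parameter on a coarse grid, however, is limited by the frequencies on the axes, which are damped in one direction only. We now measure the resulting loss. We need an elementary inequality.

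\begin{lem}\label{lem:cos}
If $0<t\le\pi/4$ and $i\ge1$, then $\prod_{k=0}^{i-1}|\cos2^kt|\le\cos^{2i-1}t$.
\end{lem}
\begin{proof}
With $y=2t$ and $k=i-1$, the claim reads $|\sin2^ky|\le(1+\cos y)^k\sin y$. This is trivial for $k=0$. For $k\ge1$ and $\pi/4\le y\le\pi/2$, it holds because the concave function $(1+\cos y)\sin y$ is at least $1$ at both endpoints. For $y\le\pi/4$, induction on $k$ gives $|\sin2^ky|\le(1+\cos2y)^{k-1}\sin2y\le(1+\cos y)^k\sin y$.
\end{proof}

For $d\ge2$ define
\[
t_d=\arccos2^{-1/d}\le\frac\pi4,\qquad G(t)=t^2\sinc^{2d}t,\qquad\gamma_d=G(t_d).
\]
Thus $\gamma_2=4/\pi^2$, $\gamma_3\approx0.277$, and $\gamma_d<\sin^2t_d=1-4^{-1/d}$. The function $G$ is log-concave on $(0,\pi)$, and $G(2t)=4G(t)\cos^{2d}t$. Hence $G(2t_d)=\gamma_d$ and
\begin{equation}\label{eq:G}
G\ge\gamma_d\ \text{ on }[t_d,2t_d],\qquad G\le\gamma_d\ \text{ on }[2t_d,\pi).
\end{equation}

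\begin{thm}\label{thm:order}
Let $d\ge2$. There is a constant $C_d$, depending only on $d$, such that for all $q\ge1$
\[
C_d^{-1}\gamma_d^q\le\delta(q,\lceil q/2\rceil,d)\le\sup_{r\ge0}\delta(q,r,d)\le4d\,\gamma_d^q .
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} By Proposition \ref{prop:thr} we may assume $N>q$. Define $t\in(0,t_d)$ by $\cos^Nt=\cos^qt_d$, so that $\cos^{2Nd}t=4^{-q}$. Take $x=2^{1-n}t\,(1,\dots,1)$. By Lemma \ref{lem:norm},
\[
g_j(x)\le b_j:=\frac{4^{qj}f_0(x)}M\prod_{k<j}U(2^kx)^N,\qquad b_{j+1}=4^q\cos^{2Nd}(2^{j-n}t)\,b_j .
\]
Since $\cos^2(t/2)\ge\cos t$, we have $b_{j+1}\ge2^qb_j$ for $j<n$. Also $b_{n+1}=b_n$, and Lemma \ref{lem:cos} gives $b_{n+i}\le4^{-q(i-1)}b_n$ for $i\ge1$. Hence $\sum_jb_j\le4b_{n+1}$. Using \eqref{eq:upper} and letting $n\to\infty$, we obtain
\[
\delta\le4d\,Q,\qquad Q=M^{-1}y^{2q}\sinc^{2Nd}y,\qquad y=2t .
\]

We show that $Q\le\gamma_d^q$. By convexity, $(\frac{1+c}2)^{N/q}\le\frac12(1+c^{N/q})$ for $c\in[0,1]$. By induction, $\cos^N(t/2^k)\le\cos^q(t_d/2^k)$ for all $k\ge0$. Multiplying over $k$ gives $\sinc^Ny\le\sinc^q(2t_d)$. So there is $z\in[2t_d,\pi)$ with $\sinc^qz=\sinc^Ny$, and $y\le z$.

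If $z\ge\pi/2$, we use $M\ge y^{2q}\sinc^{2N}y$ and find
\[
Q\le\sinc^{2q(d-1)}z\le(2/\pi)^{2q(d-1)}=G(\pi/2)^q .
\]
If $z<\pi/2$, put $\beta=\pi/(2z)>1$. The function $\mu=-\ln\sinc$ has nonnegative Taylor coefficients, so $\ln\mu(t)$ is convex in $\ln t$ and $\mu(\beta t)/\mu(t)$ is nondecreasing. Hence $N\mu(\beta y)\le N\mu(y)\mu(\pi/2)/\mu(z)=q\mu(\pi/2)$. As $\beta y\le\pi/2$, this yields $M\ge(\beta y)^{2q}(2/\pi)^{2q}=(y/z)^{2q}$, so that $Q\le G(z)^q$. In both cases \eqref{eq:G} gives $Q\le\gamma_d^q$.

\emph{Lower bound.} For $r=\lceil q/2\rceil$ we have $a\in\{1,2\}$. Below, $C$ denotes constants depending only on $d$. Apply Lemma \ref{lem:stop} with $\eta=1$ and $\Gamma_s=[0,2t_d)^d$. If $n(x)=0$, then $g_0(x)\ge d^{-1}\sin^{2q}t_d\ge\gamma_d^q/d$.

Let $n\ge1$ and $y_j=2^{j-1}\max_ix_i$, so that $t_d\le y_n<2t_d$. By \eqref{eq:glow}, $g_j(x)\ge G(y_j)^q/C$ for $j\le n$. In particular $g_n(x)\ge\gamma_d^q/C$, by \eqref{eq:G}. For $j<n$ we have $y_j<t_d$ and $R(2^jx)\le2^d\tan^{2N}y_j$. The function $\tan^2y/G(y)$ increases, and it is at most $1/\gamma_d$ at $t_d$. Therefore
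\[
\sum_{j<n}\frac{R(2^jx)}{g_j(x)}\le C\gamma_d^{-q}\sum_{j<n}\tan^2y_j\le C\gamma_d^{-q},
\]
and \eqref{eq:stop} completes the proof.
\end{proof}

Lastly, we fix the order and let the dimension grow. Here the leading constant can also be determined.

\begin{thm}\label{thm:dim}
Fix $q\ge2$ and $r\ge q/2$. As $d\to\infty$,
\[
\delta(q,r,d)=(1+o(1))\Bigl(\frac{\ln d}{(2r+1)\,d}\Bigr)^q .
\]
\end{thm}
\begin{proof}
Fix $0<\eta<1$ and let $d$ be large. The constants $C$ depend only on $q$, $r$ and $\eta$.

\emph{Upper bound.} Choose $x$ with all $v_i$ equal to $v=(1+\eta)\ln d/(Nd)$. Then $g_0(x)=v^q$ and $U(x)^N\le d^{-1-\eta}$. Lemmas \ref{lem:norm} and \ref{lem:cos} give
\[
g_j(x)\le M^{-1}4^{qj}\,d\,v^q\,d^{-(1+\eta)(2j-1)}\qquad(j\ge1).
\]
By \eqref{eq:upper}, $\delta\le v^q(1+Cd^{-\eta})$.

\emph{Lower bound.} Let $S(x)=\sum_iv_i$, so that $f_0\ge d^{1-q}S^q$. Put $\ell_d=((1-\eta)\ln d/(Nd))^q$, and apply Lemma \ref{lem:stop} with
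\[
\Gamma_0=\{\lambda_0<\ell_d\},\qquad\Gamma_s=\{S<1/8\}\quad(s\ge1).
\]
On $\Gamma_0$ we have $f_0<d\ell_d\to0$, because $q\ge2$. So $\max_iv_i\to0$ uniformly there, and $\Gamma_0\subset[0,\pi/2)^d$. Also $S\le(1-\eta)\ln d/N$ on $\Gamma_0$, whence $U^N\ge d^{-1+\eta/2}$ there.

If $n(x)=0$, the bracket in \eqref{eq:stop} is at most $(1+\eta)/\ell_d$. Let $n\ge1$. Doubling a point of $[0,\pi/2)^d$ multiplies each $v_i$ by a factor between $2$ and $4$. Hence $4^{qj}f_0(x)\ge f_0(2^jx)$ for $j\le n$, and
\[
\prod_{1\le k<n}U(2^kx)\ge1-\sum_{1\le k<n}S(2^kx)\ge\frac34 .
\]
Together with the bound $4^{qj}\|f_j\|_\infty\le2$, this gives
\[
g_j(x)\ge C^{-1}d^{-1+\eta/2}f_0(2^jx)\qquad(1\le j\le n),
\]
while $g_0=f_0/d$. Since $S(2^nx)\ge1/8$, we get $1/g_n(x)\le Cd^{q-\eta/2}$. For $j<n$, at the point $2^jx$ we have $f_0\le1$ and $\max_iv_i\le2^{j-n}$. At that point, therefore, $R\le C\sum_iv_i^N\le C2^{j-n}f_0$. So the sum in \eqref{eq:stop} is at most $Cd$, and the whole bracket is $o(1/\ell_d)$, uniformly in $x$.

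We conclude that $1/\delta\le2+(1+\eta)/\ell_d$ for large $d$. Since $\eta$ is arbitrary, the two bounds prove the theorem.
\end{proof}

\section{Comparison with experiments and conclusions}\label{sec:concl}

At the largest size in \cite[Table 1]{TP}, the TGM and the V-cycle need the same numbers of iterations for $(q,r)=(1,1)$, $(2,2)$, $(3,2)$ and $(3,3)$, namely $7$, $16$, $35$ and $35$. For $(2,1)$ they need $16$ and $18$. This is the distinction drawn by Theorems \ref{thm:exact} and \ref{thm:border}. Those tests use an additional Richardson step and the Euclidean norm of the residual, so the theorems do not predict the counts themselves.

The two-level tests in \cite{TP} have $q\le3$, where the loss in Theorem \ref{thm:order} need not be visible. For $d=3$ a loss already occurs at $q=r=4$. Take $x=\frac{3\pi}8(1,1,1)$ and $n=2$ in Lemma \ref{lem:diag}, and bound $\|f_j\|_\infty$ from below using $g_j(\frac{3\pi}8,0,0)\le1$. For $L\ge3$ this gives
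\[
1-\|MGM_0\|_{A_0}\le\sin^8\tfrac{3\pi}{16}+3\cos^{36}\tfrac{3\pi}{16}\bigl(1+\cos^{36}\tfrac{3\pi}8\bigr)<0.0131,
\]
against $1/48>0.0208$ for the TGM.

For the symbols \eqref{eq:model}, the degree of the projector prescribed in \cite{TP} can thus be roughly halved. For $d=1$, the choice $r=\lfloor q/2\rfloor+1$ gives the same rate as $r=q$ with narrower bands when $q\ge3$. For $d\ge2$, the choice $r=\lceil q/2\rceil$ is best up to a factor depending only on $d$. For $q\ge2$ and $d\to\infty$, its gap exceeds that of $r=q$ by the asymptotic factor $\bigl((2q+1)/(2\lceil q/2\rceil+1)\bigr)^q$.

By Remark \ref{rem:nu}, a bounded number of further stable Richardson steps does not remove the multilevel loss. The results of \S\ref{sec:multi} concern the projectors \eqref{eq:model}, and they make no claim about other projector symbols or other types of smoother.

\end{document}
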